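# Gibbs posterior convergence beyond almost additivity: phase transitions at the triangular numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs posterior reweights a prior by the exponential of a loss, scaled by a learning rate $\beta$. For uniformly almost additive losses, the value of $\beta>0$ does not affect where the posterior concentrates. We show that this fails for the basic sub-additive loss, the logarithm of the norm of a matrix product. We find the exact exponential asymptotics of the posterior for $SL(d,\mathbb R)$-cocycles with rotational noise, parameterized by a rotation. For $0<\beta\le1$ it selects the smallest top Lyapunov exponent. There are phase transitions at $\beta=1,3,6,\dots,d(d-1)/2$, whatever the sampling Gibbs measure. In the $k$-th phase the $k$ largest singular values merge on the exponential scale, and the posterior minimizes an explicit combination of the first $k$ exponents. Consistency can fail for every $\beta>1$. These results come from a large deviation principle on the parameter space, valid for a single typical sample.

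## 1. Introduction and statement of the main results

### 1.1. Bayesian inference

In Gibbs posterior inference [2], a loss $\ell_n$ takes the place of the negative log-likelihood. A loss has no natural unit, so one must also choose a *learning rate* $\beta$ and update the prior with the weight $e^{-\beta\ell_n}$. The procedure is *consistent* if the posterior concentrates on the minimizers of the risk $\lim \ell_n/n$.

For observations of a dynamical system, McGoff, Mukherjee and Nobel [10] described the limit of the posterior for additive losses. Lopes, Lopes and Varandas [9] considered non-additive losses, with Lyapunov exponents as a main motivation. In [9, Example 2.6] a hyperbolic matrix is composed with unknown small rotations, and the prior is weighted by the norm of the resulting product. An invariant cone makes the logarithm of this norm almost additive. Convergence to the risk is then uniform in the parameter, and only the sign of $\beta$ affects what is learned.

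We ask what is learned when there is no invariant cone. The risk still exists and, in our setting, it is continuous. However, each sample has rare parameters at which long parts of the product cancel one another, and the posterior may prefer these.

The closest earlier work on such cancellations is that of Gorodetski and Kleptsyn [5]. For monotone one-parameter families of non-uniformly hyperbolic random $SL(2,\mathbb R)$ products, they locate the exceptional parameters and prove that the lower Lyapunov exponent vanishes on a residual set. Goldsheid and Sodin [4] study the size of the exceptional set of energies for scalar and matrix Schrödinger cocycles. Sert [13] proves a large deviation principle for singular values in which the sample varies and there is no parameter.

On the statistical side, too large a learning rate is known to be harmful in misspecified regression [6]. For general non-additive losses, Mildner [11, Theorem 3.4] proves consistency under a hypothesis that parameters with atypically small loss have sufficiently small prior mass.

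Here we compute the exact exponential order of this mass, for all singular values at once and in every dimension. This gives the sharp threshold for consistency and identifies what the posterior does beyond it. To our knowledge, neither was known.

### 1.2. Gibbs posterior inference

*Observed system.* Let $d\ge2$ and $K=SO(d)$. Let $\mathsf D\subset SL(d,\mathbb R)$ be a compact set of diagonal matrices with positive non-increasing entries. It carries a probability measure giving positive mass to the matrices with distinct entries. A single such matrix is allowed. The alphabet is $\mathcal A=K\times\mathsf D\times K$, with the product $\mu$ of this measure and two Haar measures. Let $T$ be the shift on $Y=\mathcal A^{\mathbb N}$. The letter $y_j=(u_j',a_j,u_j)$ of a sample $y$ determines the matrix $A_j=u'_ja_ju_j$.

The sample is drawn from a $T$-invariant probability $\nu$ with the following almost additive Gibbs property.

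**(G)** The first $n$ letters have a positive density $f_n$ with respect to $\mu^{\otimes n}$. The function $\log f_1$ is bounded, and $|\log f_{n+l}-\log f_n-\log f_l\circ T^n|\le C$ for all $n,l\ge1$.

For instance, the letters may be independent, with a common density bounded away from $0$ and $\infty$.

*Model families.* The parameter space $\Theta\subset K$ is a compact smooth submanifold of dimension $m\ge1$, possibly with boundary. The main case is $m=\binom d2$, which includes $\Theta=K$. Put
$$A^{(n)}_\theta=A_n\theta\cdots A_2\theta\,A_1\theta .$$
Let $\kappa(g)\in\mathbb R^d$ list the logarithms of the singular values of $g$ in non-increasing order, and set $\kappa_n(\theta)=\frac1n\kappa(A_\theta^{(n)})$. For each fixed $\theta$, Kingman's theorem gives $\kappa_n(\theta)\to\lambda(\theta)=(\lambda_1(\theta),\dots,\lambda_d(\theta))$ almost surely. These Lyapunov exponents are distinct and continuous in $\theta$ (Lemma 3.1).

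*Loss functions and Gibbs posterior distributions.* The prior $\Pi_0$ has a continuous positive density with respect to the volume of $\Theta$. The loss is $\ell_n(\theta,y)=\log\|A_\theta^{(n)}\|$, so the risk is $\lambda_1(\theta)$. For $\beta\in\mathbb R$ the posterior is
$$\Pi_n^\beta(E\mid y)=\frac1{Z_n^\beta(y)}\int_E\|A_\theta^{(n)}\|^{-\beta}\,d\Pi_0(\theta),$$
where $Z_n^\beta(y)$ is the normalizing constant. The weight in [9] corresponds to $\beta=-1$. Positive $\beta$ corresponds to a search for the most stable system. Our questions are:

- For which $\beta>0$ does the posterior concentrate on the minimizers of $\lambda_1$?
- Where does it concentrate for the other values, and how fast?

The answers are stated next and illustrated in Section 2. Section 3 collects the tools, and Section 4 contains the proofs.

### 1.3. Setting and main results

Divide the real line at the triangular numbers:
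$$\mathcal I_1=(-\infty,1],\qquad \mathcal I_k=\Big[\tbinom k2,\tbinom{k+1}2\Big]\quad(1<k<d),\qquad \mathcal I_d=\Big[\tbinom d2,\infty\Big).$$
For $\beta\in\mathcal I_k$ define the *effective risk*
$$V_\beta(\theta)=\sum_{i=1}^k\Big(\frac\beta k+\frac{k+1}2-i\Big)\lambda_i(\theta).$$
The definitions agree at common endpoints. Let $\lambda^{[k]}$ be the vector obtained from $\lambda$ by replacing each of its first $k$ entries by their mean.

**Theorem A.** *For $\nu$-almost every $y$ the following holds whenever $\beta\in\mathcal I_k$ and $\binom k2\le m$.*

1. *$\frac1n\log Z_n^\beta(y)\to-\min_\Theta V_\beta$.*
2. *The measures $\Pi_n^\beta(\cdot\mid y)$ satisfy a large deviation principle with speed $n$ and rate function $V_\beta-\min_\Theta V_\beta$. In particular, they concentrate exponentially fast around the minimizers of $V_\beta$.*
3. *If $\beta$ is interior to $\mathcal I_k$, then for every $\delta>0$ the posterior mass of $\{\theta:|\kappa_n(\theta)-\lambda^{[k]}(\theta)|\ge\delta\}$ tends to zero exponentially fast.*

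When $m=\binom d2$ this covers every real $\beta$. For a one-parameter family it covers at least all $\beta\le3$. Since $V_\beta=\beta\lambda_1$ on $\mathcal I_1$, the posterior is consistent for $0<\beta\le1$. This threshold is sharp.

**Theorem B.** *Let $\beta>1$ and $d=3$. There are a product measure $\nu$ satisfying (G) and disjoint closed balls $\Theta',\Theta''\subset SO(3)$ such that*
$$\max_{\Theta'}\lambda_1<\min_{\Theta''}\lambda_1,$$
*and yet, for $\Theta=\Theta'\cup\Theta''$, almost surely $\Pi_n^\beta(\Theta''\mid y)\to1$ exponentially fast.*

Behind these results is a statement about the cocycle alone. For $v\in\mathbb R^d$ with zero sum, write
$$\omega_i(v)=v_1+\dots+v_i,\qquad \rho(v)=\frac12\sum_{i<j}(v_i-v_j)=\sum_{i=1}^{d-1}\omega_i(v).$$
Let $\mathcal P(\lambda)$ be the polytope of non-increasing vectors $\sigma$ with zero sum such that $\omega_i(\sigma)\le\omega_i(\lambda)$ for all $i$.

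**Theorem C.** *Let $m=\binom d2$. For $\nu$-almost every $y$, the law of $(\theta,\kappa_n(\theta))$ under $\Pi_0$ satisfies a large deviation principle with speed $n$ and rate function*
$$\mathcal J(\theta,\sigma)=\begin{cases}\rho(\lambda(\theta)-\sigma),&\sigma\in\mathcal P(\lambda(\theta)),\\ +\infty,&\text{otherwise.}\end{cases}$$
*Moreover, the set of accumulation points of $(\kappa_n(\theta))_{n\ge1}$ is contained in $\mathcal P(\lambda(\theta))$ for every $\theta$, and equals $\mathcal P(\lambda(\theta))$ for a residual set of $\theta$.*

By Varadhan's lemma, this also determines the posterior rate function for every loss $nF(\theta,\kappa_n(\theta))$ with $F$ continuous. This includes the singular value potentials of dimension theory. The last assertion is a counterpart, in all dimensions, of the residual vanishing in [5].

**Remark 1.1.** Assumption (A1) of [9] asks for samples along which the normalized loss converges at all parameters. Theorem C shows that this fails here. Theorem B shows that it cannot be replaced by almost sure convergence at each parameter, even with a continuous limit.

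**Remark 1.2.** Unlike [5], we need diffuse noise, so finite alphabets are not covered. When $\binom k2>m$ we obtain only the upper bound in Theorem A(1).

## 2. Examples

**Example 2.1.** Take $d=2$, and compose $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ on both sides with independent rotations having continuous positive densities. After diagonalizing the matrix, we are in the setting above, and
$$V_\beta=\min\{\beta,1\}\,\lambda_1 .$$
Raising $\beta$ above $1$ no longer improves the rate of concentration. Instead, the posterior moves to parameters whose observed growth rate is near $0$, although their true exponent is positive. The case $\beta=2$ parallels the prediction in physics that transmission through a disordered wire is dominated by resonances at its centre [1, 8].

**Example 2.2.** For $\Theta=SO(3)$ there are three phases.

| Learning rate | Function minimized | Observed $\kappa_n$ under the posterior |
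|---|---|---|
| $0<\beta<1$ | $\beta\lambda_1$ | $(\lambda_1,\lambda_2,\lambda_3)$ |
| $1<\beta<3$ | $\frac{\beta+1}2\lambda_1+\frac{\beta-1}2\lambda_2$ | $(-\lambda_3/2,-\lambda_3/2,\lambda_3)$ |
| $\beta>3$ | $\lambda_1-\lambda_3$ | $(0,0,0)$ |

**Example 2.3.** The lower bound on the densities cannot simply be dropped. In Example 2.1, confine the noise and the parameter to a small neighbourhood of the identity. There is then an invariant cone, as in [9], and $\ell_n/n\to\lambda_1$ uniformly. The rate function is $\beta\lambda_1-\min(\beta\lambda_1)$ for all $\beta$, and there is no transition.

## 3. Preliminaries

The letters $C,c$ denote positive constants that may change from line to line. We write $\omega_i(g)=\omega_i(\kappa(g))=\log\|\wedge^ig\|$, and $\Delta_i(g)$ for the leading principal minor of order $i$.

### 3.1. Almost additive Gibbs measures and Lyapunov exponents

Hypothesis (G) has two immediate consequences.

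**(D1)** If a time interval is cut into $j$ pieces, their joint law is within a factor $C^j$ of the product of their laws.

**(D2)** Changing one letter changes $f_n$ by a bounded factor. Thus, given finitely many other letters, a letter has conditional density in $[C^{-1},C]$ with respect to $\mu$.

Every power $T^l$ is ergodic. Indeed, let $E$ be $T^l$-invariant. By (D1), $\nu(F\cap E)\ge c\,\nu(F)\nu(E)$ for every $F$ depending on finitely many letters. Now let $F$ approximate $Y\setminus E$.

Let $1\le i<d$, let $v,v'\in\wedge^i\mathbb R^d$ be decomposable unit vectors, and let $u$ be Haar distributed. Then $|\langle\wedge^iu\,v,v'\rangle|$ has the law of $|\Delta_i(u)|$. Since $\Delta_i$ is a non-zero analytic function on the compact connected manifold $K$,
$$\mathbb P\big(|\langle\wedge^iu\,v,v'\rangle|<e^{-s}\big)\le Ce^{-cs},\qquad \mathbb P\big(|\wedge^i(gu)v|<e^{\omega_i(g)-s}\big)\le Ce^{-cs}.\tag{1}$$
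The second bound follows from the first by taking for $v'$ a decomposable top singular vector of $\wedge^ig$. Consequently, for all invertible $g,g'$,
$$0\le\int_K\big[\omega_i(g)+\omega_i(g')-\omega_i(gug')\big]\,du\le C,\tag{2}$$
and the integrand is non-negative.

**Lemma 3.1.** *We have $|\mathbb E\,\kappa(A_\theta^{(n)})-n\lambda(\theta)|\le C$ for all $n$ and $\theta\in K$. The map $\lambda$ is continuous, and $\lambda_1(\theta)>\dots>\lambda_d(\theta)$.*

*Proof.* By (2) and (D2), the numerical sequence $\mathbb E\,\omega_i(A_\theta^{(n)})$ is additive up to a constant independent of $\theta$. This gives the estimate. Hence $\lambda$ is a uniform limit of continuous functions.

Let $\Gamma=2\omega_i-\omega_{i-1}-\omega_{i+1}\ge0$ be the $i$-th gap. It remains to prove that $\mathbb E\,\Gamma(A_\theta^{(n)})$ is unbounded. Given $M$, there is $l\ge2$ with $\nu(\Gamma(A_\theta^{(l)})>M)>0$, because all the $A_j\theta$ can be close to one diagonal matrix with distinct entries.

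Cut the sample into blocks of length $l$. Let $F_j$ be the event that the $j$-th block is the first whose product $g$ has $\Gamma(g)>M$. By ergodicity, these events partition $Y$ up to a null set. For $n\ge jl$ write $A_\theta^{(n)}=g''gg'$. On $F_j$,
$$\Gamma(A^{(n)}_\theta)\ge M-2\big[\omega_i(g'')+\omega_i(g)+\omega_i(g')-\omega_i(g''gg')\big].$$
The event $F_j$ is unchanged when $g$ is multiplied by rotations on either side. Apply (D2) to the two end letters of the block, and (2) twice. The integral of the bracket over $F_j$ is then at most $C\nu(F_j)$, with $C$ independent of $M$. Thus $\liminf_n\mathbb E\,\Gamma(A_\theta^{(n)})\ge M-2C$. ∎

### 3.2. Large deviations at a fixed parameter

**Lemma 3.2.** *Fix $\theta_0$ and $\varepsilon>0$. There are $C,c>0$ such that the following holds for all $\theta$ near $\theta_0$, all $0\le l\le s$ and all decomposable unit vectors $v\in\wedge^i\mathbb R^d$. Outside an event of probability $Ce^{-cs}$, both $\omega_i(A_\theta^{(l)})$ and $\log|\wedge^iA_\theta^{(l)}v|$ are within $\varepsilon s$ of $l\,\omega_i(\lambda(\theta_0))$. The same holds for the transpose of $A^{(l)}_\theta$.*

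*Proof.* Let $\varepsilon'>0$. By Kingman's theorem, (1) and (D2), there is a large $b$ such that, for $l=b$, both deviations are at most $\varepsilon'b$ with probability at least $1-\varepsilon'$. This is uniform in $v$ and, by continuity, in $\theta$ near $\theta_0$.

Apply this to successive blocks of length $b$, each time with the current direction of the vector. By (D1), a block fails with conditional probability at most $C\varepsilon'$. So, outside probability $Ce^{-cl}$, the proportion of failing blocks is at most $2C\varepsilon'$. Summing over the blocks bounds $\log|\wedge^iA_\theta^{(l)}v|$ from below and $\omega_i(A^{(l)}_\theta)$ from above. For small $\varepsilon'$ this proves the case $s=l$.

The deviations never exceed $Cl$, so a deviation above $\varepsilon s$ forces $l\ge\varepsilon s/C$. The general case follows. For the transpose, read the blocks backwards. ∎

### 3.3. Chains of rearrangements

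We will reach a prescribed $\sigma$ by making coordinate axes exchange their growth rates at chosen times. This is similar in spirit to the folded paths of Littelmann and of Kapovich and Millson [7].

**Lemma 3.3.** *Let $\lambda$ be strictly decreasing, and let $\sigma\in\mathcal P(\lambda)$ satisfy $\sigma_j=\lambda_j$ for $j>k$. Put $p=\binom k2$. Then $\sigma$ is a convex combination of rearrangements $v^0=\lambda,v^1,\dots,v^p$ with the following property. For each $r$ there are an index $i_r$ and positions $\alpha_r<\alpha'_r$ at which $v^{r-1}$ has the values $\lambda_{i_r}$ and $\lambda_{i_r+1}$ respectively, and $v^r$ is obtained by exchanging these values.*

*Proof.* By Rado's theorem [12], $\sigma$ lies in the convex hull of the vectors obtained by permuting the first $k$ entries of $\lambda$. The edges of this permutohedron correspond to exchanges of two consecutive values [14]. Along an edge, $\rho$ strictly decreases if the exchange creates an inversion, and strictly increases otherwise. So each face has a unique top vertex for $\rho$, from which each of its vertices is reached by a decreasing edge path.

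We claim that each point $x$ of a face lies in the convex hull of a decreasing edge path starting at the top vertex $v$ of that face. If $x\ne v$, the ray from $v$ through $x$ leaves the face at a point of a smaller face. Apply induction there, and prepend a decreasing path from $v$ to the top vertex of the smaller face. This proves the claim.

Apply the claim to $\sigma$ and prolong the path to the bottom vertex. Each step creates exactly one inversion, so there are $p$ steps. ∎

### 3.4. Triangular factorizations

An invertible matrix $g$ with non-zero leading minors factors uniquely as $LDU$, with $L$ lower unipotent, $D$ diagonal and $U$ upper unipotent. Here $D_{ii}=\Delta_i/\Delta_{i-1}$. The entries in column $i$ of $L$ are coordinates of $\wedge^ig(e_1\wedge\dots\wedge e_i)$ divided by $\Delta_i(g)$. For invertible diagonal $D$, let $q(D)=(D_{i+1,i+1}/D_{ii})_{i<d}$.

A product taken in the opposite order can be rewritten as
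$$UDL=L^*\,(D^*D)\,U^*.\tag{3}$$
*The entries of $L^*-I$, $D^*-I$ and $U^*-I$ have the form $P_1/(1+P_2)$, where $P_1,P_2$ are polynomials in $(U,L,q(D))$ that vanish at $q=0$.* Indeed, by the Cauchy–Binet formula, a minor of order $i$ of $UDL$, divided by $\Delta_i(D)$, is a polynomial in these variables. At $q=0$ it equals $1$ for the leading minor and $0$ for the others. The starred factors also equal $I$ when $U=L=I$.

Fix indices $i_1,\dots,i_p$. Let $N_r$ be the matrix unit in position $(i_r,i_r+1)$, let $J_r=N_r^{\mathsf T}-N_r$, and let $s_r=e^{\pi J_r/2}$. Thus $s_r$ is the quarter turn that takes $e_{i_r}$ to $e_{i_r+1}$.

**Lemma 3.4.** *There is a smooth $\mathbb R^p$-valued function $z$ of matrices $h_1,\dots,h_p$ and vectors $q_0,\dots,q_p\in\mathbb R^{d-1}$, defined near the point $h_r=s_r$, $q_r=0$, with the following properties. At this point $z=0$ and $dz_r=d(h_r)_{i_ri_r}$. If $q_r=q(D_r)$, then*
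$$D_ph_pD_{p-1}\cdots h_1D_0=L\,\tilde D_p(I+z_pN_p)s_p\,\tilde D_{p-1}\cdots(I+z_1N_1)s_1\,\tilde D_0\,U,$$
*where the $\tilde D_r$ are diagonal and $L$, $U$, $\tilde D_rD_r^{-1}$ are close to $I$.*

*Proof.* For $1\le r\le p$, take as unknowns a number $z_r$, a diagonal matrix $M_r$, an upper unipotent $U_r$, and a lower unipotent $L_r$ whose entry $(i_r+1,i_r)$ is zero. Take also unknown vectors $\hat q_0,\dots,\hat q_p$, and set $L_0=U_{p+1}=M_0=I$.

Let $L_r^*,D_r^*,U_r^*$ be the factors in (3) associated with $(U_{r+1}^{-1},L_r^{-1},\hat q_r)$. Define
$$h_r=U_r^*L_rM_r(I+z_rN_r)s_rU_rL^*_{r-1},\qquad q_r=q(D_r^*)\,\hat q_r,$$
where the last product is coordinatewise. Consider the point where $z=0$, $\hat q=0$ and all matrix unknowns equal $I$. The starred factors have zero differential there, so
$$\dot q_r=\dot{\hat q}_r,\qquad \dot h_rs_r^{-1}=\dot L_r+\dot M_r+\dot z_rN_r+s_r\dot U_rs_r^{-1}.$$
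The four terms occupy complementary sets of entries. Hence the differential is invertible, and $\dot z_r=(\dot h_r)_{i_ri_r}$. By the inverse function theorem, the unknowns are smooth functions of $(h,q)$.

Given the $D_r$, set $\hat D_r=(D_r^*)^{-1}D_r$. Then $q(\hat D_r)=\hat q_r$, and (3) reads $\hat D_r=U_{r+1}L_r^*D_rU_r^*L_r$. Substitution gives the identity, with $\tilde D_r=\hat D_rM_r$, $L=(L_p^*)^{-1}$ and $U=(U_0^*)^{-1}$. ∎

## 4. Proof of the main results

### 4.1. Upper bound for the prior mass

**Proposition 4.1.** *Almost surely, $\limsup_n\sup_\theta\omega_i(\kappa_n(\theta)-\lambda(\theta))\le0$ for every $i$, and*
$$\limsup_{n\to\infty}\frac1n\log\int_\Theta e^{n\rho(\lambda(\theta)-\kappa_n(\theta))}\,d\Pi_0(\theta)\le0.\tag{4}$$

*Proof.* We use Harish-Chandra's spherical function $\Xi$ on $SL(d,\mathbb R)$. It is positive and invariant under multiplication by $K$ on both sides, and it satisfies [3, Chapters 3 and 4]
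$$\int_K\Xi(gug')\,du=\Xi(g)\Xi(g'),\qquad e^{-\rho(\kappa(g))}\le\Xi(g)\le C(1+|\kappa(g)|)^Ce^{-\rho(\kappa(g))}.\tag{5}$$

Fix $l$, and let $G_1(\theta),G_2(\theta),\dots$ be the products over successive blocks of length $l$. The constants below do not depend on $l$. The ergodic theorem for $T^l$, equicontinuity in $\theta$ and Lemma 3.1 give, almost surely for large $j$,
$$\sup_\theta\Big|\sum_{b=1}^j\kappa(G_b(\theta))-jl\lambda(\theta)\Big|\le Cj.\tag{6}$$
The first assertion follows from the sub-additivity of $\omega_i$, on letting $l\to\infty$.

Put $\Phi_j(\theta)=\Xi(G_j\cdots G_1)/\prod_{b\le j}\Xi(G_b)$. By (D1) and (D2), at the cost of a factor $C^j$ we may make the blocks independent, each with an independent last letter of law $\mu$. The law of each $G_b$ is then left $K$-invariant, and $\Phi_j(\theta)$ has mean $1$ by (5). Hence $\mathbb E\,\Phi_j(\theta)\le C^j$ under $\nu$.

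By Markov's inequality and the Borel–Cantelli lemma, almost surely $\int\Phi_j\,d\Pi_0\le(2C)^j$ for large $j$. For $n=jl$, (5) and (6) give
$$e^{n\rho(\lambda(\theta)-\kappa_n(\theta))}\le (Cl^C)^j\,\Phi_j(\theta).$$
An incomplete last block changes the left side by a factor bounded in terms of $l$. So the limit superior in (4) is at most $C(1+\log l)/l$. Let $l\to\infty$. ∎

### 4.2. Lower bound for the prior mass

**Proposition 4.2.** *Let $2\le k\le d$ and $p=\binom k2\le m$. Let $\theta_0\in\Theta\setminus\partial\Theta$ and $\lambda=\lambda(\theta_0)$, and let $\sigma\in\mathcal P(\lambda)$ satisfy $\sigma_j=\lambda_j$ for $j>k$. Almost surely, for every neighbourhood $\mathcal O$ of $(\theta_0,\sigma)$,*
$$\liminf_{n\to\infty}\frac1n\log\Pi_0\{\theta:(\theta,\kappa_n(\theta))\in\mathcal O\}\ge-\rho(\lambda-\sigma).$$

We will find $p$ short words in the sample, called switches, each of which nearly exchanges two consecutive Lyapunov directions. We then tune one coordinate of $\theta$ for each switch. The long products between the switches are controlled only on a large subset of the parameters. As in KAM parameter exclusion, we solve a Lipschitz extension of the equations and then discard the solutions outside this subset.

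*Proof.* Take the chain $(v^r)$ and the indices $i_r$ of Lemma 3.3. Choose positive weights $\tau_0,\dots,\tau_p$ with sum $1$ such that $\sigma'=\sum\tau_rv^r$ is close to $\sigma$. Choose $\gamma\in(0,1)$ smaller than all gaps $\lambda_i-\lambda_{i+1}$, and such that
$$\mathsf D_\gamma=\{a\in\mathsf D: a_{i+1,i+1}\le e^{-\gamma}a_{ii}\text{ for all }i\}$$
has positive measure. Fix $0<\varepsilon<\gamma\min_r\tau_r/100$, and put
$$Q=\lceil(\log n)^{1/6}\rceil,\qquad \eta=e^{-Q^2},\qquad R=Q^3.$$

Near $\theta_0$, parameterize $\Theta$ by $\theta(t)=\theta_0e^{X(t)}$, where $X(0)=0$ and $t_1,\dots,t_m$ are $m$ of the entries below the diagonal of the skew-symmetric matrix $X(t)$. For $r\le p$, choose a signed permutation matrix $w_r\in K$ such that the entry $(i_r+1,i_r)$ of $X_r(t)=w_r^{-1}X(t)w_r$ is $t_r$. Let $w_0=w_{p+1}=I$ and $B=[-3\eta,3\eta]^m$.

Write $\sigma'^{\downarrow}$ for the non-increasing rearrangement of $\sigma'$. We will show that, outside an event of probability $Ce^{-cQ}$,
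$$\operatorname{Leb}\big\{t\in B:|\kappa_n(\theta(t))-\sigma'^{\downarrow}|_\infty\le11p^2\varepsilon\big\}\ge e^{-n(\rho(\lambda-\sigma')+11p^2\varepsilon)}.\tag{7}$$
This suffices. The probabilities are summable along $n=\lfloor(1+\varepsilon)^j\rfloor$. Between consecutive terms of this sequence, $\kappa_n$ varies by $O(\varepsilon)$, uniformly in $\theta$. Apply the Borel–Cantelli lemma, and let $\sigma'\to\sigma$ and $\varepsilon\to0$ along sequences.

**Step 1: switches.** A word $(u_j',a_j,u_j)_{j\le2R}$ is a *switch of type $r$* if:

- all the $a_j$ lie in $\mathsf D_\gamma$;
- all the $u_j\theta_0w_r$, and all the $w_r^{-1}u'_j$ with $j\ne R$, are within $\eta^2$ of $I$;
- $w_r^{-1}u_R'=s_re^{\xi_rJ_r}e^{\Omega}$, where $|\xi_r|\le\eta$ and $\Omega$ is skew-symmetric, orthogonal to $J_r$, and of norm at most $\eta^2$.

The product of the matrices $A_j\theta(t)$ along a switch is
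$$w_r\,H_r^+(t)\,s_re^{\xi_rJ_r}\,H_r^-(t)\,w_r^{-1}.$$
Here each $H_r^\pm(t)$ is a product of $R$ factors $b_je^{X_r(t)}$, with $b_j=a_j+O(\eta^2)$ independent of $t$ and $\xi_r$.

By (D2), a switch of type $r$ has probability $\mathfrak p_r\ge e^{-CQ^5}=n^{-o(1)}$. Consider $\lfloor n^{1/3}\rfloor$ consecutive slots of length $2R$, starting at time $\lfloor n(\tau_0+\dots+\tau_{r-1})\rfloor$. By (D1), the number of these slots that contain a switch of type $r$ dominates a binomial variable with success probability $c\,\mathfrak p_r$. Outside probability $e^{-n^{1/4}}$, this number is at least $c\,\mathfrak p_rn^{1/3}$ for every $r$.

It is enough to prove the following claim: *for any choice of one slot for each $r$, conditionally on these slots containing switches, (7) fails with probability at most $Ce^{-cQ}$.* Indeed, let $\mathcal F$ be the event that (7) fails, and let $\mathcal N$ count the choices in which every slot contains a switch. Summing the claim over the choices and using (D1) gives
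$$\mathbb E[\mathcal N\mathbf 1_{\mathcal F}]\le Ce^{-cQ}\prod_r\mathfrak p_rn^{1/3}.$$
The lower bound on $\mathcal N$ then gives $\nu(\mathcal F)\le Ce^{-cQ}$.

From now on we fix the slots and condition in this way. The remaining times form $p+1$ segments, of lengths $n_r=\tau_rn+o(n)$. By (D1), the law of each segment is at most $C$ times its original law.

**Step 2: the segments.** Let $g_1,\dots,g_{n_r}$ be the matrices $A_j\theta(t)$ of segment $r$. Put
$$S_r=w_{r+1}^{-1}g_{n_r}\cdots g_1w_r,\qquad v_j=\wedge^i(g_j\cdots g_1w_r)(e_1\wedge\dots\wedge e_i).$$
Call $t\in B$ *good* if, for all $r$, all $i$ and all $0\le j\le l\le n_r$:

- **(a)** both $\omega_i(g_l\cdots g_{j+1})$ and $\log(|v_l|/|v_j|)$ are within $\varepsilon(Q+n_r-j)$ of $(l-j)\omega_i(\lambda)$;
- **(b)** $|\Delta_i(S_r)|\ge e^{-Q}|v_{n_r}|$;

and if the same conditions hold for the transposed product $S_r^{\mathsf T}$, with its factors numbered in the order in which they act.

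Let $\mathcal G$ be the set of good $t$. It depends only on the segments. We apply Lemma 3.2 and (D1) to (a), and sum over $j$ and $l$. We apply (1) and (D2) to (b). This gives
$$\mathbb E\operatorname{Leb}(B\setminus\mathcal G)\le Ce^{-cQ}\eta^m.\tag{8}$$

For a function on $\mathcal G$, let $\|\cdot\|_{\mathcal G}$ be the sum of its supremum norm and its Lipschitz constant. By (b), we can write $S_r=LDU$ on $\mathcal G$. We claim that
$$\|L\|_{\mathcal G}+\|U\|_{\mathcal G}\le Ce^{3Q},\qquad \|q(D)\|_{\mathcal G}\le e^{-cn},\qquad \big|\log|D_{ii}|-n_r\lambda_i\big|\le4\varepsilon n.\tag{9}$$
The last bound follows directly from (a) and (b).

For the other two, take $t,t'\in\mathcal G$ at distance $\delta$, and use primes for the objects associated with $t'$. Since $v'_{j+1}=\wedge^ig_{j+1}(I+O(\delta))v'_j$ and $v_0'=v_0$, telescoping gives
$$|v_l\wedge v'_l|\le C\delta\sum_{j<l}\big\|\wedge^2\big(\wedge^i(g_l\cdots g_{j+1})\big)\big\|\,|v_j|\,|v'_j|.$$
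The wedge on the left is taken in $\wedge^2(\wedge^i\mathbb R^d)$. We have $\log\|\wedge^2(\wedge^ig)\|=\omega_{i-1}(g)+\omega_{i+1}(g)$. Therefore (a), at both parameters, gives
$$\sin\angle(v_l,v'_l)\le C\delta\sum_{j<l}e^{-\gamma(l-j)+4\varepsilon(Q+n_r-j)}\le C\delta\,e^{4\varepsilon(Q+n_r-l)}.\tag{10}$$
Take $l=n_r$. By (b), the entries in column $i$ of $L$ have modulus at most $e^Q$, and they differ from those of $L'$ by at most $e^{2Q}\sin\angle(v_{n_r},v'_{n_r})$. This bounds $L$, and transposition bounds $U$.

Next, $|q(D)|_\infty\le e^{-\gamma n_r+8\varepsilon n}$. If $\delta\ge e^{-6\varepsilon n}$, it follows that
$$|q(D)-q(D')|\le Ce^{-\gamma n_r+14\varepsilon n}\delta.$$
Suppose that $\delta<e^{-6\varepsilon n}$. Then all the sines in (10) are $o(1)$. The one-step maps of the unit sphere are uniformly Lipschitz, so by induction the angles themselves stay small. Multiplying the one-step ratios of norms and using (b), we obtain $\Delta_i(S_r')/\Delta_i(S_r)=1+O(e^{5\varepsilon n}\delta)$. This gives the same bound on $q(D)-q(D')$. By the choice of $\varepsilon$, (9) is proved.

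**Step 3: crossing a switch.** Call a function *negligible* if its supremum is $o(\eta)$ and its Lipschitz constant is $o(1)$, uniformly in the sample.

For a strictly lower triangular matrix $x$, let $|x|$ be the largest modulus of an entry. Let $I+g\star x$ be the lower unipotent factor of $g(I+x)$. Then $(g'g)\star x=g'\star(g\star x)$. For $a\in\mathsf D_\gamma$, the map $a\star x=axa^{-1}=\operatorname{Ad}_ax$ contracts by the factor $e^{-\gamma}$.

Suppose that $|x|\le e^Q$ and $g=I+O(\eta)$. Then $I+g\star x$ is $I+x$ times the lower unipotent factor of $(I+x)^{-1}g(I+x)=I+o(1)$. So the first two derivatives of $(g,x)\mapsto g\star x$ are $O(e^{CQ})$ on this domain. Moreover $I\star x=x$, and the derivative in $g$ at $(I,0)$ takes the strictly lower triangular part.

Let $\Lambda t$ be the strictly lower triangular part of $dX_r(0)t$. The maps $F_j(x,t)=(b_je^{X_r(t)})\star x$ therefore satisfy
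$$F_j=\operatorname{Ad}_{a_j}x+O\big(e^{CQ}(|t|+\eta^2)\big),$$
$$\partial_xF_j=\operatorname{Ad}_{a_j}+O(e^{CQ}\eta),\qquad \partial_tF_j=\operatorname{Ad}_{a_j}\Lambda+O\big(e^{CQ}(|x|+\eta)\big).$$
They preserve the ball $|x|\le e^Q$. The iterates $x_j=F_j(x_{j-1},t)$ obey $|x_j|\le e^{CQ}(e^{-\gamma j}+|t|+\eta^2)$. By the chain rule, $x_R=H_r^-(t)\star x_0$ satisfies
$$x_R|_{t=0}=o(\eta),\qquad \partial_{x_0}x_R=O(e^{-\gamma R/2}),$$
$$\partial_tx_R=\sum_{j=1}^R\operatorname{Ad}_{a_R\cdots a_j}\Lambda+O\big(Re^{CQ}(e^{-\gamma R/2}+\eta)\big).$$

Now let $I+x_0(t)$ be the factor $L$ of $S_{r-1}$. By (9), on $\mathcal G$ the matrix $x_R$ is a linear function of $t$ with bounded coefficients, plus a negligible function. The entry $(i_r+1,i_r)$ of the linear part is $c_r^-t_r$, where $0\le c_r^-\le C$.

The same argument applies to $(H_r^+)^{\mathsf T}$, acting on the transpose of the factor $U$ of $S_r$. The factors are now $e^{-X_r(t)}b_j^{\mathsf T}$, so the main term of $\partial_tF_j$ is $-\Lambda$. The corresponding entry of the linear part is $-c_r^+t_r$, where $1\le c_r^+\le C$.

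Set $H_0^+=H^-_{p+1}=I$. We have obtained
$$H_{r+1}^-S_rH_r^+=\bar L\,(PDP')\,\bar U,$$
where $\bar L,\bar U$ are the unipotent factors just described, $P$ is upper triangular and $P'$ is lower triangular. The matrices $P,P'$ and their inverses have $\|\cdot\|_{\mathcal G}\le e^{CR}=e^{o(n)}$. Absorb their diagonals into $D$ and apply (3). By (9), the starred factors differ from $I$ by at most $e^{-cn}$ in $\|\cdot\|_{\mathcal G}$.

Hence $H_{r+1}^-S_rH_r^+=L_rD_rU_r$, where $L_r-\bar L$, $U_r-\bar U$ and $q(D_r)$ are negligible. For $t\in\mathcal G$,
$$A^{(n)}_{\theta(t)}=L_p\,D_ph_pD_{p-1}\cdots h_1D_0\,U_0,\qquad h_r=U_rs_re^{\xi_rJ_r}L_{r-1},\tag{11}$$
and $L_p^{\pm1},U_0^{\pm1}$ have norm $e^{o(n)}$.

The matrix $h_r-s_r$ is a linear function of $(t,\xi)$ with bounded coefficients, plus a negligible function. The entry $(i_r,i_r)$ of its linear part is $-c_r^+t_r-\xi_r-c_r^-t_r$. So Lemma 3.4 applies to (11), and Taylor's formula gives
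$$z_r(t,\xi)=-\xi_r-c_rt_r+\psi_r(t,\xi),\qquad 1\le c_r\le C,\tag{12}$$
with $\psi_r$ negligible on $\mathcal G\times[-\eta,\eta]^p$. The diagonal matrices of that lemma satisfy
$$\big|\log|(\tilde D_r)_{ii}|-n\tau_r\lambda_i\big|\le5\varepsilon n.\tag{13}$$

**Step 4: singular values.** Define the monomial matrices $W_r=\tilde D_ps_p\tilde D_{p-1}\cdots s_{r+1}\tilde D_r$. Up to outer factors that change $\kappa$ by $o(n)$, the product (11) equals
$$(I+z_pW_pN_pW_p^{-1})\cdots(I+z_1W_1N_1W_1^{-1})\,W_0.\tag{14}$$

Follow a coordinate axis $e_\alpha$ through the factors of $W_0$. The turns $s_r$ perform the exchanges of Lemma 3.3, so during segment $r$ this axis grows at the rate $v^r_\alpha$. By (13),
$$\big|\tfrac1n\kappa(W_0)-\sigma'^{\downarrow}\big|_\infty\le5(p+1)\varepsilon.$$
Just after switch $r$, the axes that started as $e_{\alpha'_r}$ and $e_{\alpha_r}$ occupy the positions $i_r$ and $i_r+1$ respectively. Thus
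$$\|W_rN_rW_r^{-1}\|=\frac{|W_re_{i_r}|}{|W_re_{i_r+1}|}\le e^{n(\varrho_r+10p\varepsilon)},\qquad \varrho_r=\sum_{j\ge r}\tau_j\big(v^j_{\alpha'_r}-v^j_{\alpha_r}\big).$$
The inversions of $v^j$ are exactly the pairs $(\alpha_r,\alpha_r')$ with $r\le j$. Therefore $\varrho_r>0$, and
$$\sum_{r=1}^p\varrho_r=\sum_j\tau_j\sum_{\alpha<\alpha'}(v^j_{\alpha'}-v^j_\alpha)_+=\sum_j\tau_j\,\rho(\lambda-v^j)=\rho(\lambda-\sigma').$$

Let $\mathcal Z\subset[-\eta,\eta]^p$ be the box $\{z:|z_r|\le e^{-n(\varrho_r+10p\varepsilon)}\text{ for all }r\}$. Its volume is at least $e^{-n(\rho(\lambda-\sigma')+10p^2\varepsilon)}$. For $z\in\mathcal Z$, each unipotent factor in (14), and its inverse, has norm at most $2$. Hence, for large $n$, every $t\in\mathcal G$ with $z(t,\xi)\in\mathcal Z$ belongs to the set in (7).

**Step 5: volume.** Condition further on all the data up to time $n$ except $\xi=(\xi_1,\dots,\xi_p)$. This fixes $\mathcal G$, the numbers $c_r$ and the functions $\psi_r$. The pair $(\xi_r,\Omega)$ is a smooth chart on $K$. By (D2), the conditional density of $\xi$ on $[-\eta,\eta]^p$ is therefore at most $C\eta^{-p}$.

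By McShane's extension theorem, extend each $\psi_r$ to $B\times[-\eta,\eta]^p$ with the same supremum and Lipschitz bounds. Define $z$ on this set by (12).

Fix $\xi$, the coordinates $t_{p+1},\dots,t_m$, and a point $\zeta\in\mathcal Z$. The map
$$(t_r)_{r\le p}\longmapsto\big((\psi_r(t,\xi)-\xi_r-\zeta_r)/c_r\big)_{r\le p}$$
is a contraction of $[-3\eta,3\eta]^p$ into itself. Its fixed point solves $z=\zeta$. Thus the $C$-Lipschitz map $(t_r)_{r\le p}\mapsto z$ covers $\mathcal Z$. Integrating over the remaining coordinates, we find that for every $\xi$
$$\operatorname{Leb}\{t\in B:z(t,\xi)\in\mathcal Z\}\ge c\,\eta^{m-p}\operatorname{Leb}(\mathcal Z).\tag{15}$$

For fixed $t$, the map $\xi\mapsto z$ is injective and has a $2$-Lipschitz inverse. By Fubini's theorem,
$$\mathbb E_\xi\operatorname{Leb}\{t\in B\setminus\mathcal G:z(t,\xi)\in\mathcal Z\}\le C\eta^{-p}\operatorname{Leb}(\mathcal Z)\operatorname{Leb}(B\setminus\mathcal G).$$
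By Markov's inequality, good parameters account for at least half of the right side of (15), except with conditional probability $C\eta^{-m}\operatorname{Leb}(B\setminus\mathcal G)$. When they do, Step 4 gives (7), because $\eta=e^{-o(n)}$. Averaging and using (8) proves the claim of Step 1. ∎

### 4.3. Proof of Theorem A

We first show that, for $\beta\in\mathcal I_k$ and $\lambda=\lambda(\theta)$,
$$\min_{\sigma\in\mathcal P(\lambda)}\{\beta\sigma_1+\rho(\lambda-\sigma)\}=V_\beta(\theta).\tag{16}$$
Fix $\sigma_1=s\in[0,\lambda_1]$. Then $\omega_i(\sigma)\le\min\{is,\omega_i(\lambda)\}$. The right side is concave in $i$, so equality holds for all $i$ at exactly one $\sigma\in\mathcal P(\lambda)$. It remains to minimize the convex function
$$s\longmapsto\beta s+\sum_{i<d}(\omega_i(\lambda)-is)_+ .$$
The means $\bar\lambda_j=\omega_j(\lambda)/j$ decrease strictly from $\lambda_1$ to $0$. On $(\bar\lambda_{j+1},\bar\lambda_j)$ the slope is
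$$\beta-(1+2+\dots+j).$$
Hence the minimum is attained at $s=\bar\lambda_k$, that is, at $\sigma=\lambda^{[k]}$. This is the only minimizer when $\beta$ is interior to $\mathcal I_k$. The minimum value is $\beta\bar\lambda_k+\sum_{i\le k}(\omega_i(\lambda)-i\bar\lambda_k)=V_\beta(\theta)$, which proves (16).

The set $\mathcal D=\{(\theta,\sigma):\theta\in\Theta,\ \sigma\in\mathcal P(\lambda(\theta))\}$ is compact. By the first part of Proposition 4.1, the distance from $(\theta,\kappa_n(\theta))$ to $\mathcal D$ tends to zero uniformly in $\theta$. Together with (4), this gives, for every closed $F\subset\Theta\times\mathbb R^d$ and every $\beta$,
$$\limsup_n\frac1n\log\int\mathbf 1_F(\theta,\kappa_n(\theta))\,\|A_\theta^{(n)}\|^{-\beta}\,d\Pi_0\le-\inf_{F\cap\mathcal D}\{\beta\sigma_1+\rho(\lambda(\theta)-\sigma)\}.\tag{17}$$

For the converse, apply Proposition 4.2 at a countable dense set of interior points $\theta_0$, with $\sigma=\lambda^{[k]}(\theta_0)$. The case $k=1$ is covered by the case $k=2$ of that proposition, since $m\ge1$. As $V_\beta$ is continuous, for every open $O\subset\Theta$ we get
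$$\liminf_n\frac1n\log\int_O\|A_\theta^{(n)}\|^{-\beta}\,d\Pi_0\ge-\inf_OV_\beta .$$
With (16) and (17), this proves assertions 1 and 2. For assertion 3, apply (17) to $F=\{(\theta,\sigma):|\sigma-\lambda^{[k]}(\theta)|\ge\delta\}$. By compactness and the uniqueness of the minimizer in (16), the infimum there is strictly larger than $\min V_\beta$. ∎

### 4.4. Proof of Theorem B

For small $\delta>0$, let $\mathsf D$ consist of the single matrix $a=\operatorname{diag}(e^{2+2\delta},e^{2-2\delta},e^{-4})$. Let $\theta'$ and $\theta''$ be the quarter turns in the planes $(e_1,e_2)$ and $(e_2,e_3)$. The logarithms of the moduli of the eigenvalues of $a\theta'$ and $a\theta''$ are
$$\lambda'=(2,2,-4),\qquad\lambda''=(1+\delta)(2,-1,-1).$$
Thus $\lambda_1'<\lambda_1''$. For $1<\beta\le3$, the linear form defining $V_\beta$ takes the value $2\beta$ at $\lambda'$ and $(1+\delta)(\beta+3)/2$ at $\lambda''$. For $\beta\ge3$ the two values are $6$ and $3(1+\delta)$. Fix $\delta$ so small that the value at $\lambda''$ is strictly the smaller one.

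Draw the letters independently. With probability $\chi$ use $\mu$, and otherwise use $\mu$ conditioned on both rotations being within $s$ of $I$. This law satisfies (G) for all $\chi\in(0,1)$ and $s>0$.

Cut the sample just before each letter of the first kind. Apart from the initial one, the pieces are independent and identically distributed. Their length $\tau$ is geometric with mean $1/\chi$, and their product $G$ has a right $K$-invariant law. By (2),
$$\omega_i(\lambda(\theta))=\chi\big(\mathbb E\,\omega_i(G)+O(1)\big),$$
uniformly in $\chi$ and $s$. As $s\to0$, dominated convergence gives $\mathbb E\,\omega_i(G)\to\mathbb E\,\omega_i((a\theta)^\tau)+O(1)$. As $\chi\to0$, the quantity $\chi\,\mathbb E\,\omega_i((a\theta)^\tau)$ tends to the logarithm of the spectral radius of $\wedge^i(a\theta)$.

We can therefore fix $\chi$ and $s$ so that $\lambda(\theta')$ and $\lambda(\theta'')$ are as close as we wish to $\lambda'$ and $\lambda''$. By Lemma 3.1, small closed balls $\Theta'$ and $\Theta''$ around $\theta'$ and $\theta''$ then satisfy
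$$\max_{\Theta'}\lambda_1<\min_{\Theta''}\lambda_1,\qquad \max_{\Theta''}V_\beta<\min_{\Theta'}V_\beta .$$
Theorem A completes the proof. ∎

### 4.5. Proof of Theorem C

The upper bound is (17) with $\beta=0$.

Let $(\theta,\sigma)\in\mathcal D$ and $\theta'\to\theta$. The formula $\omega_i(\sigma')=\min\{\omega_i(\sigma),\omega_i(\lambda(\theta'))\}$ defines points $\sigma'\in\mathcal P(\lambda(\theta'))$ that tend to $\sigma$. So $\mathcal D$ has a countable dense subset whose first coordinates avoid $\partial\Theta$. Apply Proposition 4.2 at these points, with $k=d$. Since $\mathcal J$ is continuous on $\mathcal D$, the lower bound follows.

By Proposition 4.1, all accumulation points of $\kappa_n(\theta)$ lie in $\mathcal P(\lambda(\theta))$. For the last assertion, let $\mathcal U$ range over a countable basis of open balls in $\mathbb R^d$. The set $O_{\mathcal U}=\{\theta:\mathcal P(\lambda(\theta))\cap\mathcal U\ne\emptyset\}$ is open by the previous paragraph. By the lower bound, for every $n_0$ the open set $\bigcup_{n\ge n_0}\{\theta:\kappa_n(\theta)\in\mathcal U\}$ meets every non-empty open subset of $O_{\mathcal U}$. Its complement in $O_{\mathcal U}$ is therefore nowhere dense. For $\theta$ outside the countable union of these complements, every point of $\mathcal P(\lambda(\theta))$ is an accumulation point of $\kappa_n(\theta)$. ∎
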